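\documentclass[onecolumn,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Q}{\widetilde{Q}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Hi}{\mathcal{H}}

\begin{document}
\title{Optimized quantum $f$-divergences and positive maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wilde's optimized quantum $f$-divergences are a family of distinguishability
measures that includes the quantum relative entropy and the sandwiched R\'enyi
quasi-entropies. For operator anti-monotone $f$, they are known to obey data
processing under $2$-positive trace-preserving maps of matrices and under
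quantum channels of von Neumann algebras. We prove that positivity suffices:
for every operator anti-monotone $f$, data processing holds under all positive
trace-preserving maps of matrices, and more generally under all normal unital
positive maps between arbitrary von Neumann algebras, with no faithfulness
assumptions. The inequality holds before the optimization is carried out, with
the auxiliary states related by the Petz recovery map. We also prove a converse
that assumes no regularity of $f$: if an optimized $f$-divergence is finite on
positive definite matrices and never increases when a qubit is discarded, then
it equals the optimized divergence of an operator anti-monotone function.
\end{abstract}

\section{Introduction}

A measure of distinguishability should not increase when the same operation is
applied to both of its arguments. For the quantum relative entropy, this data
processing inequality was first proved for completely positive maps. Much
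later, M\"uller-Hermes and Reeb \cite{MHR17}, building on Beigi's interpolation
argument \cite{B13}, showed that it holds for all positive trace-preserving
maps. The same is now known, also in von Neumann algebras, for the sandwiched
R\'enyi divergences of order $\alpha\geq1/2$ \cite{B13,MHR17,J18} and for the
$\alpha$-$z$ R\'enyi divergences in their data processing range \cite{HJ24}.
Recovery theorems for positive maps have followed \cite{JvL26}. Another route
to positive maps starts from Frenkel's integral formula \cite{F23} and leads to
the hockey stick $f$-divergences \cite{HMT26,CFLS26}, which are a different
family from the one studied here.

Wilde \cite{W18a,W18b} introduced the optimized quantum $f$-divergence
$\Q_f$ in order to treat the sandwiched R\'enyi divergences by Petz's method
\cite{P86}. The main theorem of \cite{W18a} says that $\Q_f$ is monotone under
partial trace when $f$ is operator anti-monotone, and this gives data processing
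for quantum channels. In \cite[Sec.~8]{W18b}, he asked whether the inequality
extends to larger classes of maps, such as Schwarz maps. To our knowledge, the
best results for general $f$ are the following two. Gao and Wilde
\cite[Thm.~5.10]{GW21} proved data processing for normal unital completely
positive maps of von Neumann algebras. Li \cite{L21} proved it for positive
trace-preserving maps of matrices whose adjoint $\Psi$ satisfies
\begin{equation}
\Psi(b)^\dag\Psi(c)^{-1}\Psi(b)\leq\Psi(b^\dag c^{-1}b)
\quad\text{for all $b$ and all $c>0$.}\label{eq:li}
\end{equation}
By the Schur complement criterion, \eqref{eq:li} is equivalent to
$2$-positivity.

In this paper, we remove \eqref{eq:li}, and we show that the hypothesis on $f$
is then the right one. Our results are as follows.
\begin{enumerate}
\item For every operator anti-monotone $f$, the divergence $\Q_f$ is monotone
under all positive trace-preserving maps (Theorem~\ref{thm:DP} treats positive
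definite inputs and outputs). This answers Wilde's question.
\item For the same $f$, it is monotone under all normal unital positive maps
between arbitrary von Neumann algebras, with no conditions on supports
(Theorem~\ref{thm:vN}). This contains the data processing theorems of
\cite{W18a,GW21,L21}.
\item Let $f$ be any real function for which $\Q_f$ is finite on positive
definite matrices. Then $\Q_f$ is monotone under partial trace if and only if
$\Q_f=\Q_g$ for an operator anti-monotone $g$ (Theorem~\ref{thm:converse}).
\end{enumerate}

The proofs in \cite{W18a,GW21,L21} compare two relative modular operators
through an explicit linear contraction, and that construction fails for general
positive maps. We compare their resolvents instead, writing the output term as
a minimum and the input term as a maximum. Variational formulas of this type go
back to Pusz and Woronowicz \cite{PW75} and Kosaki \cite{K86}; see also
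\cite{H18}. A singular value decomposition of the maximizing variable then
reduces the comparison to a one-parameter family of inequalities between
Hermitian operators. Such a diagonalization was used to split bilinear forms by
Pisier and Shlyakhtenko \cite[Prop.~1.7]{PS02} and by Xu \cite[Prop.~5.1]{X06}.
The point here is that, by Choi's inequality \cite{C74}, every unital positive
map preserves the resulting family. The choice of auxiliary state through the
Petz recovery map is taken from \cite{W18a,L21}.

Section~\ref{sec:def} recalls the definition and reduces the problem to
resolvents. Sections~\ref{sec:DP} and~\ref{sec:vN} prove data processing for
matrices and for von Neumann algebras, and Section~\ref{sec:converse} proves
the converse. Section~\ref{sec:examples} gives examples,
Section~\ref{sec:petz} discusses Petz's $f$-divergence, and
Section~\ref{sec:conclusion} concludes.

\section{Optimized quantum $f$-divergence}\label{sec:def}

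Inner products are linear in the second argument, and $|a|^2=a^\dag a$.
Matrices carry the inner product $\langle A,B\rangle=\Tr\{A^\dag B\}$. For
positive definite $Y$ and $\tau$, the relative modular operator
$\Delta_{Y,\tau}(Z)=YZ\tau^{-1}$ is positive definite for this inner product.

\begin{definition}[Optimized quantum $f$-divergence \cite{W18a}]\label{def:Q}
Let $f:(0,\infty)\to\mathbb{R}$. For positive definite matrices $X$ and $Y$,
set
\begin{equation}
\Q_f(X\Vert Y)=\sup_{\tau>0,\ \Tr\{\tau\}\leq1}\Q_f(X\Vert Y;\tau),\qquad
\Q_f(X\Vert Y;\tau)=\langle X^{1/2},f(\Delta_{Y,\tau})X^{1/2}\rangle .
\end{equation}
\end{definition}

If $\tau=\sum_jt_j|j\rangle\langle j|$ is a spectral decomposition, then
\begin{equation}
\Q_f(X\Vert Y;\tau)=\sum_j\langle j|X^{1/2}f(Y/t_j)X^{1/2}|j\rangle,
\label{eq:ensemble}
\end{equation}
which also equals the tensor-product expression used in \cite{W18a}. These
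formulas make sense for $X\geq0$ as well. We can also write
$\Q_f(X\Vert Y;\tau)=\int f\,d\nu$, where $\nu$ is the spectral measure of
$\Delta_{Y,\tau}$ in the vector $X^{1/2}$. Its total mass is $\Tr\{X\}$.

The function $f$ is \textit{operator anti-monotone} if $0<A\leq B$ implies
$f(B)\leq f(A)$ for matrices of every size. By L\"owner's theorem
\cite[Sec.~V.4]{B97}, such a function has the form
\[
f(\lambda)=c_0-b\lambda+\int_{[0,\infty)}
\Big(\frac{1}{\lambda+t}-\frac{t}{1+t^2}\Big)d\mu(t),
\]
where $c_0\in\mathbb{R}$, $b\geq0$, and $\mu$ is a positive measure with
$\int(1+t^2)^{-1}d\mu<\infty$. Put $r_t(\lambda)=\lambda/(\lambda+t)$ for
$t>0$. Since $(\lambda+t)^{-1}=(1-r_t(\lambda))/t$, we have $f=c+f_1-f_2$,
where $c\in\mathbb{R}$ and
\begin{equation}
f_1(\lambda)=\int_{[0,1]}\frac{d\mu(t)}{\lambda+t},\qquad
f_2(\lambda)=b\lambda+\int_{(1,\infty)}r_t(\lambda)\,\frac{d\mu(t)}{t}.
\label{eq:loewner}
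\end{equation}
In particular, $f$ is continuous, and it is either constant or strictly
decreasing.

For use in Section~\ref{sec:vN}, we set $f(0)=f(0+)\in(-\infty,\infty]$, and we
set $\int f\,d\nu=-\infty$ if the negative part of $f$ is not $\nu$-integrable.
Note that $f_1$ is bounded on $[1,\infty)$ and $f_2$ is bounded on $[0,1]$. So,
for a finite measure $\nu$, the latter case occurs exactly when
$\int f_2\,d\nu=\infty$.

\begin{lemma}\label{lem:compare}
Let $\nu$ and $\nu_0$ be finite positive measures on $[0,\infty)$ with the same
total mass. If $\int r_t\,d\nu\leq\int r_t\,d\nu_0$ for all $t>0$, then
$\int f\,d\nu\geq\int f\,d\nu_0$ for every operator anti-monotone $f$.
\end{lemma}

\begin{proof}
Since the masses agree,
$\int(\lambda+t)^{-1}d\nu\geq\int(\lambda+t)^{-1}d\nu_0$ for $t>0$. Monotone
convergence extends this to $t=0$. It also gives
$\int\lambda\,d\nu\leq\int\lambda\,d\nu_0$, because
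$t\,r_t(\lambda)\uparrow\lambda$ as $t\to\infty$. By Tonelli's theorem and
\eqref{eq:loewner}, $\int f_1\,d\nu\geq\int f_1\,d\nu_0$ and
$\int f_2\,d\nu\leq\int f_2\,d\nu_0$. If the last integral is infinite, there
is nothing to prove. Otherwise, subtract.
\end{proof}

\section{Quantum data processing under positive maps}\label{sec:DP}

Let $\Phi$ be a positive trace-preserving linear map between matrix algebras,
so that its adjoint $\Psi=\Phi^\dag$ is positive and unital. In this section,
inputs and outputs are positive definite. Section~\ref{sec:vN} needs no such
assumption.

\begin{theorem}[Monotonicity under positive maps]\label{thm:DP}
Let $f:(0,\infty)\to\mathbb{R}$ be operator anti-monotone, and let $\Phi$ be
positive and trace preserving. Suppose that $X$, $Y$, $\Phi(X)$, and $\Phi(Y)$
are positive definite. For $\omega>0$ on the output space, put
\begin{equation}
\mathcal{R}(\omega)=X^{1/2}\,\Phi^\dag\big(\Phi(X)^{-1/2}\,\omega\,
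\Phi(X)^{-1/2}\big)\,X^{1/2}.
\end{equation}
Then $\mathcal{R}(\omega)>0$, $\Tr\{\mathcal{R}(\omega)\}=\Tr\{\omega\}$, and
\begin{equation}
\Q_f(X\Vert Y;\mathcal{R}(\omega))\geq\Q_f(\Phi(X)\Vert\Phi(Y);\omega).
\label{eq:pointwise}
\end{equation}
Consequently, $\Q_f(X\Vert Y)\geq\Q_f(\Phi(X)\Vert\Phi(Y))$.
\end{theorem}

We will use Choi's inequality \cite{C74}: a unital positive map $\Psi$ between
$C^*$-algebras satisfies $\Psi(A^{-1})\geq\Psi(A)^{-1}$ for every positive
invertible $A$. It yields the following substitute for \eqref{eq:li}.

\begin{lemma}\label{lem:key}
Let $\Psi$ be a unital positive map from a unital $C^*$-algebra $\N$ into the
bounded operators on a Hilbert space $\Hi$. For all $x,y\in\N$, $u,v\in\Hi$,
and $\kappa\geq0$,
\begin{equation}
2\kappa\re\langle u,v\rangle-\kappa^2\Vert u\Vert^2
-\kappa^2\langle v,\Psi(y^\dag y)v\rangle
\leq\langle v,\Psi(|1-xy|^2)v\rangle+\langle u,\Psi(xx^\dag)u\rangle .
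\label{eq:key}
\end{equation}
\end{lemma}

\begin{proof}
The case $\kappa=0$ is clear, so let $\kappa>0$. Write $P=|1-xy|^2$,
$G=xx^\dag$, and $H=y^\dag y$. For a positive invertible operator $A$, the
maximum over $u$ of $2\kappa\re\langle u,v\rangle-\langle u,Au\rangle$ is
$\kappa^2\langle v,A^{-1}v\rangle$. Hence \eqref{eq:key} holds for all $u$ and
$v$ if and only if
\begin{equation}
\kappa^2\big(\Psi(G)+\kappa^2\big)^{-1}\leq\Psi(P)+\kappa^2\Psi(H).
\label{eq:key-op}
\end{equation}
First represent $\N$ faithfully on a Hilbert space and take $\Psi$ to be the
identity map. Then \eqref{eq:key} holds, because
\begin{align*}
2\kappa\re\langle u,v\rangle
&=2\re\langle x^\dag u,\kappa yv\rangle+2\re\langle\kappa u,(1-xy)v\rangle\\
&\leq\Vert x^\dag u\Vert^2+\kappa^2\Vert yv\Vert^2
+\kappa^2\Vert u\Vert^2+\Vert(1-xy)v\Vert^2 .
\end{align*}
Thus $\kappa^2(G+\kappa^2)^{-1}\leq P+\kappa^2H$ in $\N$. Now apply a general
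$\Psi$ to this inequality and use Choi's inequality with $A=G+\kappa^2$. The
result is \eqref{eq:key-op}.
\end{proof}

\medskip
\begin{proof}[Proof of Theorem~\ref{thm:DP}]
Write $X_0=\Phi(X)$, $Y_0=\Phi(Y)$, $h=X_0^{-1/2}\omega X_0^{-1/2}$, and
$\tau=\mathcal{R}(\omega)=X^{1/2}\Psi(h)X^{1/2}$. Since $h>0$ and $\Psi$ is
unital and positive, $\tau>0$. Also $\Tr\{\tau\}=\Tr\{X_0h\}=\Tr\{\omega\}$.

Let $\nu$ be the spectral measure of $\Delta_{Y,\tau}$ in $X^{1/2}$, and let
$\nu_0$ be that of $\Delta_{Y_0,\omega}$ in $X_0^{1/2}$. Both have mass
$\Tr\{X\}$. Fix $t>0$. For $\lambda>0$,
\[
r_t(\lambda)=\min_{z\in\mathbb{C}}\Big[|1-z|^2+\frac{\lambda}{t}|z|^2\Big]
=\max_{z\in\mathbb{C}}\Big[2\re z-|z|^2-\frac{t}{\lambda}|z|^2\Big].
\]
Applying these identities in eigenbases of the two modular operators gives
\begin{align*}
\int r_t\,d\nu_0&=\min_Z\Big[\Vert X_0^{1/2}-Z\Vert_2^2
+t^{-1}\langle Z,\Delta_{Y_0,\omega}Z\rangle\Big],\\
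\int r_t\,d\nu&=\max_Z\Big[2\re\langle Z,X^{1/2}\rangle-\Vert Z\Vert_2^2
-t\langle Z,\Delta_{Y,\tau}^{-1}Z\rangle\Big].
\end{align*}
Substitute $Z=aX_0^{1/2}$ in the first line and $Z=Y^{1/2}K$ in the second:
\begin{align}
\int r_t\,d\nu_0&=\min_a\Big[\Tr\{X_0|1-a|^2\}
+t^{-1}\Tr\{Y_0\,ah^{-1}a^\dag\}\Big],\label{eq:min}\\
\int r_t\,d\nu&=\max_K\Big[2\re\Tr\{K^\dag Y^{1/2}X^{1/2}\}
-\Tr\{YKK^\dag\}-t\Tr\{\tau K^\dag K\}\Big].\label{eq:max}
\end{align}

Fix $a$ and $K$. Take a singular value decomposition
$K=\sum_i\kappa_i|e_i\rangle\langle e_i'|$, where $\{e_i\}$ and $\{e_i'\}$ are
orthonormal bases and $\kappa_i\geq0$. The vectors $u_i=Y^{1/2}e_i$ and
$v_i=X^{1/2}e_i'$ satisfy
\begin{equation}
\sum_i|u_i\rangle\langle u_i|=Y,\qquad\sum_i|v_i\rangle\langle v_i|=X,
\label{eq:resolution}
\end{equation}
and the bracket in \eqref{eq:max} equals
\begin{equation}
\sum_i\Big[2\kappa_i\re\langle u_i,v_i\rangle-\kappa_i^2\Vert u_i\Vert^2
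-\kappa_i^2\langle v_i,\Psi(th)v_i\rangle\Big].\label{eq:sum}
\end{equation}
Apply Lemma~\ref{lem:key} to each term, with $y=(th)^{1/2}$ and $x=ay^{-1}$.
The right side of \eqref{eq:key} does not depend on $\kappa$. Therefore
\eqref{eq:resolution} shows that \eqref{eq:sum} is at most
\[
\Tr\{X\Psi(|1-a|^2)\}+t^{-1}\Tr\{Y\Psi(ah^{-1}a^\dag)\},
\]
which is the bracket in \eqref{eq:min}. As $a$ and $K$ were arbitrary,
$\int r_t\,d\nu\leq\int r_t\,d\nu_0$. Lemma~\ref{lem:compare} now gives
\eqref{eq:pointwise}. The last claim follows by taking the supremum over
$\omega>0$ with $\Tr\{\omega\}\leq1$.
\end{proof}

\section{Data processing in von Neumann algebras}\label{sec:vN}

A general von Neumann algebra has no rank-one decompositions like
\eqref{eq:resolution}, and the operator $h$ need not exist. We replace the
former by the spectral theorem in the commutant, and the latter by a limiting
argument.

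Let $\M$ be a von Neumann algebra in standard form on $\Hi$, with commutant
$\M'$. Every normal positive functional on $\M$ or on $\M'$ is then a vector
functional \cite{H75}. Let $\rho\neq0$ and $\sigma$ be normal positive
functionals on $\M$, and let $\xi$ and $\eta$ be their respective vectors in
the natural cone.

For $\zeta\in\Hi$, write $[\M\zeta]$ for the closure of $\M\zeta$, and let
$s\in\M$ be the projection onto $[\M'\zeta]$. The quadratic form
\begin{equation}
x\zeta\mapsto\sigma(xsx^\dag),\qquad x\in\M,\label{eq:form}
\end{equation}
is well defined and closable \cite[App.~C]{AM82}. Its closure determines the
relative modular operator $\Delta(\sigma/\zeta)$, a positive self-adjoint
operator on $[\M\zeta]$. We follow \cite[Sec.~5]{GW21}, with the conventions
for integrals stated before Lemma~\ref{lem:compare}.

\begin{definition}\label{def:vN}
Call $\zeta$ \textit{admissible} for $\rho$ if $\Vert\zeta\Vert\leq1$ and
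$\xi\in[\M\zeta]$. For such $\zeta$, let $\nu_\zeta$ be the spectral measure of
$\Delta(\sigma/\zeta)$ in the vector $\xi$. For operator anti-monotone $f$, set
\[
\Q_f(\rho\Vert\sigma;\zeta)=\int f\,d\nu_\zeta,\qquad
\Q_f(\rho\Vert\sigma)=\sup_{\zeta\ \mathrm{admissible}}
\Q_f(\rho\Vert\sigma;\zeta).
\]
\end{definition}

Since $f$ is non-increasing, the supremum is unchanged if we require
$\Vert\zeta\Vert=1$. For positive definite matrices, we recover
Definition~\ref{def:Q} with $\xi=X^{1/2}$ and $\tau=\zeta^\dag\zeta$.

\begin{theorem}[Monotonicity in von Neumann algebras]\label{thm:vN}
Let $\Psi:\N\to\M$ be a normal unital positive map between von Neumann
algebras, and let $\rho\neq0$ be a normal positive functional on $\M$. For
every $\zeta_0$ admissible for $\rho\circ\Psi$, there is a $\zeta$ admissible
for $\rho$ such that
\begin{equation}
\Q_f(\rho\Vert\sigma;\zeta)\geq
\Q_f(\rho\circ\Psi\Vert\sigma\circ\Psi;\zeta_0)
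\end{equation}
for all normal positive functionals $\sigma$ on $\M$ and all operator
anti-monotone $f$. In particular, for all such $\sigma$ and $f$,
\begin{equation}
\Q_f(\rho\Vert\sigma)\geq\Q_f(\rho\circ\Psi\Vert\sigma\circ\Psi).
\end{equation}
\end{theorem}

We first establish what is needed of \eqref{eq:min} and \eqref{eq:max} in this
setting.

\begin{lemma}\label{lem:dual}
If $\xi\in[\M\zeta]$ and $t>0$, then
\begin{align}
\int r_t\,d\nu_\zeta
&=\inf_{x\in\M}\Big[\Vert\xi-x\zeta\Vert^2+t^{-1}\sigma(xx^\dag)\Big]
\label{eq:inf}\\
&\leq\sup_{K\in\M'}\Big[2\re\langle\eta,K\xi\rangle-\Vert K^\dag\eta\Vert^2
-t\Vert K\zeta\Vert^2\Big].\label{eq:sup}
\end{align}
\end{lemma}

\begin{proof}
Write $\Delta=\Delta(\sigma/\zeta)$. By the spectral theorem,
$\int r_t\,d\nu_\zeta$ is the minimum of
$\Vert\xi-\chi\Vert^2+t^{-1}\Vert\Delta^{1/2}\chi\Vert^2$ over $\chi$ in the
domain of $\Delta^{1/2}$. The infimum over the core $\M\zeta$ is the same.
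Replacing $x$ by $xs$ leaves $x\zeta$ unchanged and lowers $\sigma(xx^\dag)$ to
$\sigma(xsx^\dag)$. So \eqref{eq:inf} follows from \eqref{eq:form}.

Let $m$ denote this infimum. It is the squared distance from $(\xi,0)$ to the
real-linear subspace
\[
L=\{(x\zeta,\,t^{-1/2}x^\dag\eta):x\in\M\}
\]
of $[\M\zeta]\oplus[\M\eta]$, regarded as a real Hilbert space. Write the
component of $(\xi,0)$ orthogonal to $L$ as $(u,-t^{1/2}w)$, where
$u\in[\M\zeta]$ and $w\in[\M\eta]$. Then
\begin{equation}
m=\Vert u\Vert^2+t\Vert w\Vert^2=\re\langle u,\xi\rangle.\label{eq:m}
\end{equation}
Orthogonality says that $\langle u,x\zeta\rangle-\langle\eta,xw\rangle$ has
real part zero for all $x\in\M$. This expression is complex linear in $x$, so
\begin{equation}
\langle u,x\zeta\rangle=\langle\eta,xw\rangle\qquad(x\in\M).\label{eq:orth}
\end{equation}

For $x,y\in\M$, $\chi\perp[\M\zeta]$, and $\chi'\perp[\M\eta]$, put
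\[
T_0(x\zeta+\chi)=xw,\qquad T_1(y\eta+\chi')=yu .
\]
By \eqref{eq:orth},
\[
\langle y\eta+\chi',xw\rangle=\langle\eta,y^\dag xw\rangle
=\langle u,y^\dag x\zeta\rangle=\langle yu,x\zeta+\chi\rangle .
\]
Both domains are dense in $\Hi$. Hence this identity shows that $T_0$ and $T_1$
are well defined and that $T_1\subseteq T_0^\dag$. Thus $T_0$ has a closure
$T$, with $T\zeta=w$ and $T^\dag\eta=u$.

The graph of $T$ is invariant under $z\oplus z$ for every $z\in\M$, so $T$
commutes with the unitaries of $\M$. By uniqueness of the polar decomposition,
the partial isometry of $T$ and the spectral projections
$p_n=1_{[0,n]}(|T|)$ lie in $\M'$. Therefore $K_n=Tp_n$ belongs to $\M'$, and
\[
K_n\zeta\to w,\qquad K_n^\dag\eta=p_nu\to u .
\]
By \eqref{eq:m}, the bracket in \eqref{eq:sup} at $K=K_n$ tends to $2m-m=m$.
\end{proof}

\medskip
\begin{proof}[Proof of Theorem~\ref{thm:vN}]
Put $\rho_0=\rho\circ\Psi$. Let $\xi_0$ be its vector in the standard form of
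$\N$, and let $e\in\N'$ be the projection onto $[\N\xi_0]$.

\textit{Choice of $\zeta$.} We use the dual map of Accardi and Cecchini
\cite{AC82} and Petz \cite{P88}. For $0\leq B\in\M'$, the functional
$y\mapsto\langle\xi,B\Psi(y)\xi\rangle$ on $\N$ is positive and dominated by
$\Vert B\Vert\rho_0$. The Radon--Nikodym theorem for cyclic representations
gives a unique $\Psi'(B)\in\N'$ such that $0\leq\Psi'(B)\leq\Vert B\Vert e$ and
\begin{equation}
\langle y_1\xi_0,\Psi'(B)y_2\xi_0\rangle
=\langle\xi,B\Psi(y_1^\dag y_2)\xi\rangle\qquad(y_1,y_2\in\N).\label{eq:dual}
\end{equation}
By linearity, $\Psi'$ extends to a bounded positive map $\M'\to e\N'e$, and
$\Psi'(1)=e$.

The functional $B\mapsto\langle\chi,\Psi'(B)\chi\rangle$ is normal for
$\chi\in\N\xi_0$, by \eqref{eq:dual}. Norm limits of normal functionals are
normal, so it is also normal for $\chi=e\zeta_0$. Hence there is $\zeta\in\Hi$
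with
\begin{equation}
\langle\zeta,B\zeta\rangle=\langle e\zeta_0,\Psi'(B)e\zeta_0\rangle
=\langle\zeta_0,\Psi'(B)\zeta_0\rangle\qquad(B\in\M').\label{eq:zeta}
\end{equation}
This vector depends on neither $\sigma$ nor $f$, and
$\Vert\zeta\Vert=\Vert e\zeta_0\Vert\leq1$.

Let $q\in\M'$ be the projection onto $[\M\zeta]^\perp$. Since $q\zeta=0$,
\eqref{eq:zeta} gives $\Psi'(q)\zeta_0=0$. As $\Psi'(q)\in\N'$, this operator
vanishes on $[\N\zeta_0]$, which contains $\xi_0$. Now \eqref{eq:dual} gives
$\Vert q\xi\Vert^2=\langle\xi_0,\Psi'(q)\xi_0\rangle=0$. So $\zeta$ is
admissible for $\rho$.

\textit{Comparison of resolvents.} Fix $\sigma$, and put
$\sigma_0=\sigma\circ\Psi$. Fix also $t>0$, $x,y\in\N$, and $K\in\M'$, with
polar decomposition $K=U|K|$ in $\M'$. The operator $|K|$ is a norm limit of
finite sums $S=\sum_i\kappa_ip_i$, where $\kappa_i\geq0$ and the $p_i\in\M'$
are mutually orthogonal projections that sum to $1$.

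Apply Lemma~\ref{lem:key} to the elements $t^{-1/2}x$ and $t^{1/2}y$, with
$u=p_iU^\dag\eta$, $v=p_i\xi$, and $\kappa=\kappa_i$. The $p_i$ commute with
the range of $\Psi$. Summing over $i$ and letting $S\to|K|$, we obtain
\begin{align*}
&2\re\langle\eta,K\xi\rangle-\Vert K^\dag\eta\Vert^2
-t\langle\xi,K^\dag K\,\Psi(y^\dag y)\xi\rangle\\
&\qquad\leq\rho_0(|1-xy|^2)
+t^{-1}\langle\eta,UU^\dag\Psi(xx^\dag)\eta\rangle
\leq\rho_0(|1-xy|^2)+t^{-1}\sigma_0(xx^\dag).
\end{align*}
The last step holds because the projection $UU^\dag$ commutes with
$\Psi(xx^\dag)\geq0$. In view of \eqref{eq:dual}, we have shown that
\begin{equation}
2\re\langle\eta,K\xi\rangle-\Vert K^\dag\eta\Vert^2
-t\langle\chi,\Psi'(K^\dag K)\chi\rangle
\leq\Vert\xi_0-x\chi\Vert^2+t^{-1}\sigma_0(xx^\dag)\label{eq:chi}
\end{equation}
for every $\chi=y\xi_0\in\N\xi_0$.

For fixed $K$ and $x$, both sides of \eqref{eq:chi} are continuous in $\chi$.
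So it holds for $\chi=e\zeta_0$. For this vector, \eqref{eq:zeta} gives
$\langle\chi,\Psi'(K^\dag K)\chi\rangle=\Vert K\zeta\Vert^2$, and
\[
\Vert\xi_0-x\chi\Vert=\Vert e(\xi_0-x\zeta_0)\Vert
\leq\Vert\xi_0-x\zeta_0\Vert .
\]
Now take the supremum over $K$ and the infimum over $x$. Using \eqref{eq:sup}
in $\M$ and \eqref{eq:inf} in $\N$, we find that
$\int r_t\,d\nu_\zeta\leq\int r_t\,d\nu_{\zeta_0}$ for every $t>0$. Both
measures have mass $\rho(1)$, so Lemma~\ref{lem:compare} completes the proof.
\end{proof}

\section{Necessity of operator anti-monotonicity}\label{sec:converse}

Definition~\ref{def:Q} allows an arbitrary function $f$, and we now determine
which choices give a finite divergence that obeys data processing. The quantity
$\Q_f$ is finite on all positive definite pairs exactly when $f$ is bounded
above on $[c,\infty)$ for every $c>0$. Indeed,
$\Q_f(1\Vert c)=\sup_{z\geq c}f(z)$ in dimension one. In general, the spectrum
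of $\Delta_{Y,\tau}$ lies in $[\lambda_{\min}(Y),\infty)$ when
$\Tr\{\tau\}\leq1$.

Different functions can give the same optimized divergence, so the answer is
stated in terms of an envelope of $f$.

\begin{theorem}[Characterization of data processing]\label{thm:converse}
Let $f:(0,\infty)\to\mathbb{R}$ be any function such that $\Q_f$ is finite on
all positive definite pairs, and put $g(\lambda)=\sup_{z>\lambda}f(z)$. The
following are equivalent.
\begin{enumerate}
\item[(i)] $\Q_f(X_{AB}\Vert Y_{AB})\geq\Q_f(X_A\Vert Y_A)$ for all positive
definite $X_{AB}$ and $Y_{AB}$, where $A$ is any finite-dimensional system and
$B$ is a qubit.
\item[(ii)] $\Q_f(X\Vert Y)\geq\Q_f(\Phi(X)\Vert\Phi(Y))$ for every positive
trace-preserving $\Phi$, whenever the four matrices are positive definite.
\item[(iii)] The function $g$ is operator anti-monotone, and $\Q_f=\Q_g$ on all
positive definite pairs.
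\end{enumerate}
If $f$ is continuous and $g$ is not constant, these conditions hold if and only
if $f$ itself is operator anti-monotone.
\end{theorem}

A constant $g$ in (iii) gives the trivial quantity
$\Q_f(X\Vert Y)=g\Tr\{X\}$.

\medskip
\begin{proof}
Theorem~\ref{thm:DP} shows that (iii) implies (ii), and (ii) contains (i).
Assume (i). For a unit vector $\psi$ and $Y>0$, define
\[
F_f(\psi,Y)=\sup_{s>1}\,\langle\psi|f(sY)|\psi\rangle .
\]

\textit{Step 1: pure-state limits.} Let $X_\varepsilon>0$ tend to
$|\psi\rangle\langle\psi|$ as $\varepsilon\to0$. Given $s>1$, choose $\tau>0$
with $\Tr\{\tau\}\leq1$ and $\tau\psi=\psi/s$. By \eqref{eq:ensemble},
$\Q_f(X_\varepsilon\Vert Y;\tau)\to\langle\psi|f(sY)|\psi\rangle$. Hence
\begin{equation}
\liminf_{\varepsilon\to0}\Q_f(X_\varepsilon\Vert Y)\geq F_f(\psi,Y).
\label{eq:liminf}
\end{equation}
We claim that, in dimension at least two,
\begin{equation}
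\limsup_{\varepsilon\to0}\Q_f(X_\varepsilon\Vert Y)\leq F_f(\psi,Y).
\label{eq:limsup}
\end{equation}
For $L>0$, let $f^L=\max\{f,-L\}$. This function is bounded on
$[\lambda_{\min}(Y),\infty)$, so $\Q_{f^L}(X\Vert Y;\tau)$ is continuous in
$X\geq0$, uniformly over the feasible $\tau$. Every feasible $\tau$ has all its
eigenvalues $t_j<1$. For $X=|\psi\rangle\langle\psi|$, formula
\eqref{eq:ensemble} is a convex combination of the numbers
$\langle\psi|f^L(Y/t_j)|\psi\rangle$. As $f\leq f^L$, the left side of
\eqref{eq:limsup} is therefore at most $F_{f^L}(\psi,Y)$.

Write $\langle\psi|f^L(sY)|\psi\rangle=\sum_kp_kf^L(sy_k)$, where the $y_k$ are
the eigenvalues of $Y$ that have weight $p_k>0$ in $\psi$. Let $C\geq0$ be an
upper bound for $f$ on $[\lambda_{\min}(Y),\infty)$. If some $f(sy_k)<-L$, this
sum is at most $C-L\min_kp_k$. Otherwise it equals
$\langle\psi|f(sY)|\psi\rangle$. Thus
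\[
F_{f^L}(\psi,Y)\leq\max\big\{F_f(\psi,Y),\ C-L\min_kp_k\big\},
\]
and letting $L\to\infty$ proves \eqref{eq:limsup}.

\textit{Step 2: monotonicity in $Y$.} We use the standard way of deriving
dominance from data processing. Suppose that $Y>0$ and $Y'-Y>0$. Apply (i) to
\[
X_{AB}=|\psi\rangle\langle\psi|\otimes|0\rangle\langle0|+\varepsilon I,\qquad
Y_{AB}=Y\otimes|0\rangle\langle0|+(Y'-Y)\otimes|1\rangle\langle1| .
\]
Here $Y_A=Y'$ and $F_f(\psi\otimes|0\rangle,Y_{AB})=F_f(\psi,Y)$. Using
\eqref{eq:limsup} on $AB$ and \eqref{eq:liminf} on $A$, we get
\begin{equation}
F_f(\psi,Y)\geq F_f(\psi,Y').\label{eq:Fmono}
\end{equation}

\textit{Step 3: the envelope.} We show that
\begin{equation}
F_f(\psi,Y)=\langle\psi|g(Y)|\psi\rangle .\label{eq:Fg}
\end{equation}
The inequality $\leq$ follows from the definition of $g$. For the reverse, let
$Y=\sum_ky_k\Pi_k$ be the spectral decomposition. Choose any numbers $z_k>y_k$,
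and put $Z=\sum_kz_k\Pi_k$. There is an $s>1$ with $Z/s-Y>0$, and
\eqref{eq:Fmono} gives
\[
F_f(\psi,Y)\geq F_f(\psi,Z/s)\geq\langle\psi|f(Z)|\psi\rangle .
\]
Taking the supremum over each $z_k$ separately proves \eqref{eq:Fg}.

By \eqref{eq:Fmono} and \eqref{eq:Fg}, $g(Y)\geq g(Y'+\delta I)$ whenever
$0<Y\leq Y'$ and $\delta>0$. The function $g$ is right-continuous by its
definition. Letting $\delta\downarrow0$ shows that $g$ is operator
anti-monotone.

\textit{Step 4: equality of the divergences.} By Step 3, $g$ is continuous.
Since $f(\lambda)\leq g(\lambda')$ for all $\lambda'<\lambda$, we have
$f\leq g$, and so $\Q_f\leq\Q_g$. Conversely, take a feasible
$\tau=\sum_jt_j|j\rangle\langle j|$. Replacing each $t_j$ by $t_j/s_j$, with
$s_j>1$, keeps it feasible. In \eqref{eq:ensemble}, take the supremum over each
$s_j$ separately, and apply \eqref{eq:Fg} to $Y/t_j$ and the normalization of
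$X^{1/2}|j\rangle$. This gives
\[
\Q_f(X\Vert Y)\geq\sum_j\langle j|X^{1/2}g(Y/t_j)X^{1/2}|j\rangle
=\Q_g(X\Vert Y;\tau).
\]
Hence $\Q_f=\Q_g$, which proves (iii).

For the last assertion, suppose that (iii) holds, $f$ is continuous, and $g$ is
not constant. Then $g$ is strictly decreasing, which forces
$g(\lambda)=\sup_{\lambda<z\leq\lambda+\delta}f(z)$ for every $\delta>0$.
Letting $\delta\downarrow0$ gives $g=f$. The other direction is
Theorem~\ref{thm:DP}.
\end{proof}

\section{Examples}\label{sec:examples}

In this section and the next, $X$, $Y$, and $\Phi$ are as in
Theorem~\ref{thm:DP}.

\subsection{Relative entropy and sandwiched R\'enyi divergences}

Wilde \cite{W18a} showed that $f=-\log$ gives the quantum relative entropy when
$\Tr\{X\}=1$. For $\alpha\in[1/2,1)\cup(1,\infty]$, he also showed that
$f(\lambda)=\operatorname{sgn}(\alpha-1)\,\lambda^{(1-\alpha)/\alpha}$ gives
\[
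\Q_f(X\Vert Y)=\operatorname{sgn}(\alpha-1)\,
\big\Vert Y^{(1-\alpha)/2\alpha}XY^{(1-\alpha)/2\alpha}\big\Vert_\alpha .
\]
Thus Theorem~\ref{thm:DP} recovers the known monotonicity of these quantities
under positive maps \cite{B13,MHR17,J18}, by a single argument that uses no
complex interpolation. In addition, \eqref{eq:pointwise} gives a trace
inequality for each $\omega>0$. For $\beta\in(0,1]$, it reads
\[
\Tr\{X^{1/2}Y^\beta X^{1/2}\,\mathcal{R}(\omega)^{-\beta}\}
\leq\Tr\{\Phi(X)^{1/2}\Phi(Y)^\beta\Phi(X)^{1/2}\,\omega^{-\beta}\},
\]
and the reverse inequality holds for $\beta\in[-1,0)$.

\subsection{Functions other than powers}

The map $f\mapsto\Q_f$ is not additive, because all terms share the same
$\tau$. So one cannot simply add the known R\'enyi inequalities to treat a sum
of powers. For example, $f(\lambda)=\lambda^{-1/2}-\lambda^{1/2}$ gives
\[
\Q_f(X\Vert Y)=\sup_{\tau>0,\ \Tr\{\tau\}\leq1}
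\Tr\big\{X^{1/2}Y^{-1/2}X^{1/2}\tau^{1/2}
-X^{1/2}Y^{1/2}X^{1/2}\tau^{-1/2}\big\},
\]
and Theorem~\ref{thm:DP} shows that this quantity does not increase under
$\Phi$. The same holds for $f(\lambda)=1/(1+\lambda)$ and
$f(\lambda)=-\log(1+\lambda)$. In contrast, $e^{-\lambda}$ and $\lambda^{-2}$
are convex and decreasing but not operator anti-monotone. By
Theorem~\ref{thm:converse}, their optimized divergences can increase under a
partial trace.

\section{On Petz's quantum $f$-divergence}\label{sec:petz}

Petz's $f$-divergence \cite{P86} is $Q_f(X\Vert Y)=\Q_f(X\Vert Y;X)$. Since
$\mathcal{R}(\Phi(X))=X$, its monotonicity under $\Phi$ for operator
anti-monotone $f$ is the single instance $\omega=\Phi(X)$ of
\eqref{eq:pointwise}.

Ordering two pairs by all Petz divergences does not order them by the optimized
ones. To see this, let $X=\sum_ix_iP_i$ and $Y=\sum_jy_j\Pi_j$ be spectral
decompositions of matrices that do not commute. Consider the Nussbaum--Szko\l a
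weights \cite{NS09}
\[
p_{ij}=x_i\Tr\{P_i\Pi_j\},\qquad q_{ij}=y_j\Tr\{P_i\Pi_j\},
\]
viewed as diagonal matrices on their common support. Then
$Q_f(p\Vert q)=Q_f(X\Vert Y)$ for every $f$. However, for
$f(\lambda)=\lambda^{-1/2}$,
\[
\Q_f(p\Vert q)^2-\Q_f(X\Vert Y)^2
=\Tr\{X^2Y^{-1}\}-\Tr\{(XY^{-1/2})^2\}
=\tfrac12\big\Vert[X,Y^{-1/2}]\big\Vert_2^2>0 .
\]
This is why Theorem~\ref{thm:DP} has to treat general auxiliary states
$\omega$.

\section{Conclusion}\label{sec:conclusion}

For operator anti-monotone $f$, the optimized quantum $f$-divergence obeys data
processing under all positive trace-preserving maps of matrices and under all
normal unital positive maps of von Neumann algebras. The proof replaces the
operator Jensen step of \cite{W18a} by a pair of variational formulas and
Choi's inequality. Conversely, every optimized $f$-divergence that is finite on
positive definite matrices and monotone under partial trace comes from an
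operator anti-monotone function. For these finite divergences, monotonicity
under discarding one qubit and monotonicity under all positive trace-preserving
maps are therefore the same property.

\end{document}
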